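# THE MINIMAX REGRET OF SET COMPOUND ESTIMATION FOR RETRACTED NORMAL AND RELATED DISTRIBUTIONS WITH UNBOUNDED PARAMETERS

Claude

*Autonomous unpublished manuscript*

## Summary

We consider set compound estimation of $\theta$, under squared-error loss, when a known parent function $f$ is retracted to $[\theta,\theta+1)$. Nogami (1982) obtained a rate for bounded parameter sets and, for $f\equiv1$, a counterexample on the whole line. We ask how far boundedness can be relaxed for an integrable parent.

For even log-concave $f$ whose logarithmic derivative is continuous and regularly varying with positive index, we find the minimax modified regret on $[-A,\infty)$ up to constant factors, uniformly in $n$ and $A\ge2$. For $f(x)=\exp(-|x|^p/p)$, $p>1$, and fixed $A$, its order is $n^{-\min(1/2,\,2-2/p)}$, with no moment or growth condition on the parameters. For the standard normal parent and $2\le A_n\le B_n\le\infty$, the minimax regret on $[-A_n,B_n]$ tends to zero if and only if $A_n\le\sqrt{\log n}+\frac12+o(1)$. On the whole line it is at least $1/12$ for every positive integrable parent.

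## 0. Introduction

Let $f$, the *parent*, be a known positive integrable function on the real line $R$. For $\theta$ in an interval $\Omega$, let $P_\theta$ have the density

$$p_\theta(x)=q(\theta)f(x)[\theta\le x<\theta+1],\qquad q(\theta)=\Big(\int_\theta^{\theta+1}f\Big)^{-1}. \tag{1}$$

We observe independent $X_j\sim P_{\theta_j}$, $j=1,\dots,n$. A procedure $\mathbf t$ estimates each $\theta_j$ by a function $t_j$ of $\mathbf X=(X_1,\dots,X_n)$. Write $G_n$ for the empiric distribution of the $\theta_j$, and $R(G)$ for the Bayes risk against $G$ with one observation. The modified regret and its minimax value are

$$D(\boldsymbol\theta,\mathbf t)=n^{-1}\sum_{j=1}^nE(t_j(\mathbf X)-\theta_j)^2-R(G_n),\qquad \mathcal D_n(\Omega)=\inf_{\mathbf t}\sup_{\boldsymbol\theta\in\Omega^n}|D(\boldsymbol\theta,\mathbf t)|. \tag{2}$$

Our lower bounds are proved for $D$ and our upper bounds for $|D|$, so the absolute value in (2) is immaterial.

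Fox [2], [3] studied the uniform family, $f\equiv1$. For retracted families, Nogami [4] gave a one-stage procedure with rate $O(n^{-1/3})$. Nogami [5] gave a two-stage procedure with rate $O((n^{-1}\log n)^{1/4})$ when $\Omega$ and $q$ are bounded and $1/f$ is Lipschitz. Section 3 of [5] argues that $\Omega$ must be bounded, by means of a counterexample with $f\equiv1$ and $\Omega=R$. That paper motivates the family (1) by the normal parent, which its counterexample does not cover.

Elsewhere, Nogami [6] obtained the empirical Bayes rate $n^{-1/2}$ for $U(0,\theta)$ with bounded $\theta$. Minimax regret bounds for normal and Poisson means are due to Polyanskiy and Wu [7], and for heavy-tailed Poisson means to Shen and Wu [10]. These results restrict the support, tails or moments of the parameters. For normal means some such restriction is necessary ([7], Section 1.1). We know of no earlier determination of the minimax regret for (1) on unbounded or growing intervals.

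In Sections 1 and 2 we assume the following.

**(H)** $f=e^{-\varphi}$, where $\varphi$ is even, convex and continuously differentiable, $\varphi(0)=0$, and for some $\alpha>0$ we have $\varphi'(kx)/\varphi'(x)\to k^\alpha$ as $x\to\infty$, for every $k>0$.

Put $\lambda=1+|\varphi'|$. Define $x_n>0$ by $\varphi(x_n)=n$, and write $\lambda_n=\lambda(x_n)$. For $A\ge2$ let

$$\eta=\frac{\lambda(A)}{\sqrt{nf(A)f(A-1)}},\qquad \rho_n(A)=1\wedge\frac{\log(1+\eta)}{\lambda(A)}. \tag{3}$$

Our main result is that, under (H) and with constants depending only on $f$,

$$\mathcal D_n([-A,A])\ge c\rho_n(A),\qquad \mathcal D_n([-A,\infty))\asymp\rho_n(A)+\lambda_n^{-2}. \tag{4}$$

For the standard normal parent this gives, uniformly in $n\ge1$ and $2\le A\le B\le\infty$ with $A$ finite,

$$\mathcal D_n([-A,B])\asymp1\wedge A^{-1}\log\big(1+An^{-1/2}e^{(A-1/2)^2/2}\big). \tag{5}$$

For this parent, then, the best rate on a fixed interval $[-A,A]$ is $n^{-1/2}$. One endpoint can be removed altogether without changing that rate. The other cannot be moved beyond about $\sqrt{\log n}$ without destroying convergence.

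The reason is that priors carried by different translates of the integers can give the same mixture density while having different Bayes rules. They can be told apart only near an endpoint of $\Omega$. One endpoint suffices, and the amount of information it supplies depends on the size of $f$ there.

Section 1 proves the lower bounds in (4) (Theorem 1.1). Section 2 constructs a procedure attaining the half-line bound (Theorem 2.1) and derives the threshold for growing intervals. Section 3 treats the whole line, without (H) (Theorem 3.1).

*Notational conventions*

Square brackets around a statement denote its indicator. We write $\wedge$ for the minimum, $a^+$ for the positive part, $|W|$ for the Lebesgue measure of a set $W$, and $\varepsilon_\theta$ for the unit mass at $\theta$. A dyadic number is a number $2^i$ with $i$ an integer. For $B=\infty$, $[-A,B]$ means $[-A,\infty)$. Positive constants $c,C$ depend only on $f$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

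If $\psi$ is positive, continuous on $[0,\infty)$ and regularly varying with index $\beta$, then $\psi(x)=x^{\beta+o(1)}$. If also $\beta>-1$, Karamata's theorem gives $\int_0^x\psi\sim x\psi(x)/(1+\beta)$ ([1], Section 1.5). Under (H) we therefore have $\varphi(x)\sim x\lambda(x)/(1+\alpha)$ and, for each fixed $k>0$,

$$x_n\lambda_n\asymp n,\qquad \int\lambda e^{-k\lambda}<\infty,\qquad f(x)e^{k\lambda(x)}\le C_ke^{-|x|}. \tag{6}$$

Also $\lambda(x)\asymp\lambda(y)$ for $|x-y|\le4$, which we use without comment. By convexity,

$$e^{-\lambda(y)(y-x)}\le f(y)/f(x)\le Ce^{-\lambda(x)(y-x)}\qquad(0\le x\le y\le x+4). \tag{7}$$

Integrating (7), we obtain a constant $c_0>0$ such that

$$q(\theta)\asymp\lambda(\theta)/f(\theta),\qquad p_\theta(x)\le C\lambda(x)e^{-c_0\lambda(x)(x-\theta)}\qquad(\theta\ge0). \tag{8}$$

The function $q$ is symmetric about $-1/2$ and nondecreasing to the right of that point. Moreover $p_\theta(x)=p_{-1-\theta}(-x)$ a.e., and the densities $p_\theta$ with $-1<\theta<0$ are uniformly bounded. In particular $p_\theta(x)\le C\lambda(x)$ for all $\theta$.

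## 1. A lower bound of the modified regret

We obtain the two terms of (4) from separate constructions. The first uses Le Cam's two-point method ([11], Chapter 2), together with the comparison of compound and empirical Bayes regrets in Proposition 3 of [7]. We prove the form that we need.

**LEMMA 1.1.** *Let $H_0,H_1$ be finitely supported priors on $\Omega$, with mixture densities $\pi_0,\pi_1$ and Bayes rules $\delta_0,\delta_1$. If $\int(\sqrt{\pi_0}-\sqrt{\pi_1})^2\le1/(4n)$, then for every $\mathbf t$,*

$$\sup_{\boldsymbol\theta\in\Omega^n}D(\boldsymbol\theta,\mathbf t)\ge\frac18\int(\delta_0-\delta_1)^2(\pi_0\wedge\pi_1).$$

PROOF. Let the $\theta_j$ be i.i.d. with law $H_i$. Since $R(G_n)$ is at most the risk of $\delta_i$ against $G_n$, we have $E_iR(G_n)\le R(H_i)$. Since $E_i(\theta_j\mid\mathbf X)=\delta_i(X_j)$, it follows that

$$E_iD\ge n^{-1}\sum_jE_i(t_j-\delta_i(X_j))^2.$$

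Add these inequalities for $i=0,1$, and use $(t-a)^2+(t-b)^2\ge(a-b)^2/2$. This gives

$$E_0D+E_1D\ge\frac12\int(\delta_0-\delta_1)^2(\pi_0\wedge\pi_1)\cdot\int\pi_0^{\otimes(n-1)}\wedge\pi_1^{\otimes(n-1)}.$$

Squared Hellinger distance is subadditive over products, and total variation distance is at most Hellinger distance. Hence the last integral is at least $1/2$. ∎

In the next lemma, two lattice priors have mixtures that differ only near the ends of $[-A,A]$. A large atom at each end conceals the difference.

**LEMMA 1.2.** *Let $A\ge2$ and $\mu_s=\int_{A-s}^Af$. For $0<h\le1/2$ and every $\mathbf t$,*

$$\sup_{\boldsymbol\theta\in[-A,A]^n}D(\boldsymbol\theta,\mathbf t)\ge ch\{1\wedge(n\mu_h\mu_1)^{-1/2}\}.$$

PROOF. Let $k=\lfloor2A+1-h\rfloor$ and $z=-A+k+h-1$, so that $A-1<z\le A$. For $i=0,1$ put

$$\nu_i=\sum_{r=0}^{k-1}q(-A+ih+r)^{-1}\varepsilon_{-A+ih+r}.$$

The supports of the corresponding densities are adjacent unit intervals, so

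$$\int p_\theta(x)\,d\nu_i(\theta)=f(x)[-A+ih\le x<-A+ih+k].$$

Let $m_i$ be the total mass of $\nu_i$. For $0<w\le(3\int f)^{-1}$, define priors on $[-A,A]$ by

$$H_i=w\nu_i+\tfrac13\varepsilon_z+(\tfrac23-wm_i)\varepsilon_{-A}.$$

Their mixtures satisfy

$$(\pi_1-\pi_0)(x)=wf(x)\{[z+1-h\le x<z+1]-[-A\le x<-A+h]\}+w(m_0-m_1)p_{-A}(x).$$

The integral of $f$ over each of the two short intervals is at most $\mu_h$, and hence $|m_0-m_1|\le\mu_h$. The difference $\pi_1-\pi_0$ vanishes outside $[-A,-A+1)\cup[z,z+1)$. On that set $\pi_0\ge f/(3\mu_1)$, because $q(z)\ge q(-A)=1/\mu_1$. Therefore

$$\int(\sqrt{\pi_0}-\sqrt{\pi_1})^2\le3\mu_1\int\frac{(\pi_1-\pi_0)^2}{f}\le3\mu_1w^2\Big(4\mu_h+\frac{2\mu_h^2}{\mu_1}\Big)\le18w^2\mu_h\mu_1.$$

Thus Lemma 1.1 applies with $w=(3\int f)^{-1}\wedge(72n\mu_h\mu_1)^{-1/2}$.

Let $y\in[-1,0)$ be such that $y+A$ is an integer. The interval $[y,y+h)$ meets neither $[-A,-A+1)$ nor $[z,z+1)$. On it we have

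$$\pi_0=\pi_1=wf\ge wf(1),\qquad\delta_0=y,\qquad\delta_1=y+h-1.$$

The bound of Lemma 1.1 is therefore at least $hwf(1)/32$. ∎

The second construction adapts the counterexample of [5], credited there to Hannan. The supports now overlap, and the rapid decrease of $f$ takes the place of their disjointness.

**LEMMA 1.3.** *There is $n_0$, depending only on $f$, such that for $n\ge n_0$ and every $\mathbf t$,*

$$\sup_{\boldsymbol\theta\in[0,\infty)^n}D(\boldsymbol\theta,\mathbf t)\ge c\lambda_n^{-2}.$$

PROOF. Let $m\ge2$ be an integer to be chosen, and let $n\ge m$. Put $\sigma=1/\lambda_n\le1$, $k=\lfloor n/m\rfloor$ and $z_j=x_n+jm\sigma$. For $j\le k$ choose $\theta_j$ independently and uniformly from $\{z_j,z_j+\sigma/2\}$. For $j>k$ let $\theta_j=z_k+2$.

By (6), $z_k+2\le Cx_n$. Hence $\lambda\asymp\lambda_n$ on $[x_n,z_k+2]$, with constants free of $m$. By (7) and (8), for $j\le k$ both possible densities of $X_j$ are at least $c/\sigma$ on $[z_j+\sigma/2,z_j+\sigma)$. The other observations are independent of $(\theta_j,X_j)$. Thus $E(t_j-\theta_j)^2\ge c\sigma^2$ for $j\le k$.

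To bound $R(G_n)$, use the rule $x\mapsto\max\{\theta_i:\theta_i\le x\}$. It makes no error for $j\ge k$. For $j<k$, its error is at most $X_j-\theta_j$, and is zero unless $X_j-\theta_j\ge(m-1)\sigma$. By (8), its mean squared error is at most $C\sigma^2e^{-cm}$. Hence

$$ED\ge(k/n)(c-Ce^{-cm})\sigma^2.$$

Fix $m$ large enough and take $n_0=m$. ∎

**THEOREM 1.1.** *Under (H), for all $n\ge1$, $A\ge2$ and $\mathbf t$,*

$$\sup_{\boldsymbol\theta\in[-A,A]^n}D(\boldsymbol\theta,\mathbf t)\ge c\rho_n(A),\qquad\sup_{\boldsymbol\theta\in[-A,\infty)^n}D(\boldsymbol\theta,\mathbf t)\ge c\{\rho_n(A)+\lambda_n^{-2}\}.$$

PROOF. By (7) and (8), $\mu_h\le hf(A)e^{\lambda(A)h}$ and $\mu_1\le Cf(A-1)/\lambda(A)$. Hence $n\mu_h\mu_1\le Ce^{2\lambda(A)h}\eta^{-2}$. Take

$$h=\tfrac12\{1\wedge\lambda(A)^{-1}\log(e+\eta)\}.$$

Then $n\mu_h\mu_1\le C(e+\eta)\eta^{-2}$, and Lemma 1.2 gives the lower bound $ch(1\wedge\eta)$. If $\eta\le1$, then $h\eta\ge\eta/(2\lambda(A))\ge\rho_n(A)/2$. If $\eta>1$, then $h\ge\rho_n(A)/2$. This proves the first assertion.

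The second follows from the first and Lemma 1.3 when $n\ge n_0$. For $n<n_0$, Lemma 1.2 with $A=2$ and $h=1/2$ gives a positive constant lower bound, which suffices because $\lambda_n\ge1$. ∎

## 2. A procedure attaining the lower bound on a half-line

Fix $n$, $A\ge2$ and $\boldsymbol\theta\in[-A,\infty)^n$. Write $p_j=p_{\theta_j}$ and

$$Q(y)=\sum_jq(\theta_j)[\theta_j\le y],\qquad u(x)=Q(x)-Q(x-1),\qquad\bar p=\sum_jp_j=fu.$$

The Bayes rule against $G_n$ is $x-g(x)$, where

$$g(x)=\frac{\sum_j(x-\theta_j)p_j(x)}{\bar p(x)}=\frac1{u(x)}\int_{x-1}^x\{Q(y)-Q(x-1)\}\,dy. \tag{9}$$

Integrands involving $g$, or a division by $u$ or $\bar p$, are taken to be zero where $u=0$.

Lemma 2.1 reduces the problem to the estimation of $g$ by sample splitting. Lemmas 2.2 and 2.3 concern the estimation of $Q$. We then define the procedure and bound its regret in Lemmas 2.4 and 2.5. Throughout, $S$ is a uniformly distributed random subset of $\{1,\dots,n\}$, independent of $\mathbf X$, and $E$ includes averaging over $S$.

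**LEMMA 2.1.** *Let $\hat g_S(x)\in[0,1]$ depend only on $x$, $S$ and $(X_i)_{i\in S}$. Define the nonrandomized procedure*

$$t_j(\mathbf X)=X_j-2^{1-n}\sum_{S\not\ni j}\hat g_S(X_j). \tag{10}$$

*Then, with $d_j(x)=g(x)-(x-\theta_j)$,*

$$n|D(\boldsymbol\theta,\mathbf t)|\le\int F,\qquad F=3\bar p\,E(\hat g_S-g)^2+\bar p^{-1}\sum_jd_j^2p_j^2. \tag{11}$$

PROOF. Let $\Delta=\hat g_S-g$ and $\Delta_j(x)=E(\Delta(x)\mid\mathbf X,\ j\notin S)$. The random function $\Delta_j$ is independent of $X_j$, and $\theta_j-t_j=\Delta_j(X_j)+d_j(X_j)$. Hence

$$nD=\int\sum_j(E\Delta_j^2+2d_jE\Delta_j)p_j.$$

By Jensen's inequality, $E\Delta_j^2\le2E\Delta^2$. Since $\sum_jd_jp_j=0$,

$$\sum_jd_jp_jE\Delta_j=E(\Delta Z),\qquad Z=\sum_j(2[j\notin S]-1)d_jp_j.$$

Finally, $2|\Delta Z|\le\bar p\Delta^2+Z^2/\bar p$ and $EZ^2=\sum_jd_j^2p_j^2$. ∎

As in [2] and [5], we use the inversion $Q(y)=\sum_{r\ge0}u(y-r)$. Define the random measure

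$$M(W)=2\sum_{i\in S}f(X_i)^{-1}\sum_{r\ge0}[X_i+r\in W].$$

Let $s(y)$ be the fractional part of $y+A$, and put $f_*(y)=f(y)\wedge f(A-s(y))$. By unimodality, $f(y-r)\ge f_*(y)$ for every integer $r\ge0$ with $y-r\ge-A$. If a Borel set $W$ lies in a half-open unit interval, each observation contributes at most one term to $M(W)$. For such $W$,

$$EM(W)=\int_WQ,\qquad\operatorname{Var}M(W)\le2\int_W\sum_{r\ge0}\frac{u(y-r)}{f(y-r)}\,dy\le2\int_W\frac Q{f_*}. \tag{12}$$

Let $J$ be a half-open interval of length at most 1, and let $y$ be an interior point. Let $\mathcal H$ be the set of dyadic numbers smaller than the distance from $y$ to the ends of $J$. Put $L_h=M((y-h,y])/h$ and $U_h=M((y,y+h])/h$, and define

$$\hat Q_J(y)=\sup_{h\in\mathcal H}\ \min\{L_h,\ U_k:k\in\mathcal H,\ k\ge h\}.$$

This is a dyadic variant of the max–min formula of isotonic regression [8].

**LEMMA 2.2.** *Let $\ell=|J|$ and $\gamma=\inf_Jf_*$. Let $J'\subset J$ be an interval on which $Q$ varies by at most $\tau>0$, and put $V=\gamma^{-1}\{\sup_JQ\wedge(\tau+\sup_{J'}Q)\}$. Then*

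$$\int_{J'}E(\tau\wedge|\hat Q_J-Q|)^2\le C\ell^{1/3}(\tau V)^{2/3}.$$

PROOF. If $V=0$, then $Q$ and $\hat Q_J$ vanish on $J$ a.s., so assume $V>0$. For each $h\in\mathcal H$, with $k$ ranging over $\mathcal H$, the definition gives

$$\min\{L_h,U_k:k\ge h\}\le\hat Q_J(y)\le\max\{U_h,L_k:k\ge h\}. \tag{13}$$

Every variable on the left has mean at least $Q(y-h)$, and every variable on the right has mean at most $Q(y+h)$.

Put $m=\tau+\sup_{J'}Q$, and let $Z$ be $L_k$ or $U_k$. By (12), $\operatorname{Var}Z\le2EZ/(\gamma k)$. We claim that

$$E(Z\wedge m-(EZ)\wedge m)^2\le2V/k. \tag{14}$$

If $EZ\le m$, this holds because truncation is a contraction. If $EZ>m$, use $(m-Z)^+\le(m/EZ)(EZ-Z)^+$, which is valid since $Z\ge0$.

Let $\omega(y)^2$ denote the integrand of the lemma. For $y\in J'$ we have $\tau\wedge|\hat Q_J(y)-Q(y)|\le|\hat Q_J(y)\wedge m-Q(y)|$. Truncate (13) at $m$, and bound the largest squared deviation by the sum of the bounds (14). For dyadic $h$, and $y$ at distance more than $h$ from the ends of $J'$, this gives

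$$\omega(y)\le Q(y+h)-Q(y-h)+(8V/h)^{1/2}.$$

The integral of $Q(y+h)-Q(y-h)$ over these $y$ is at most $2h\tau$.

Given $0<z\le\tau$, choose a dyadic $h\in[32V/z^2,64V/z^2)$. By Markov's inequality,

$$|\{y\in J':\omega(y)>z\}|\le2h+4h\tau/z\le384V\tau/z^3.$$

Since $\omega\le\tau$, we conclude that

$$\int_{J'}\omega^2\le\int_0^\infty2z\,(\ell\wedge384V\tau z^{-3})\,dz=3\ell^{1/3}(384V\tau)^{2/3}.\qquad∎$$

For a half-open interval $I$ of length $\ell\le1$, and for $i=0,1$, put

$$e_i(x)=\hat Q_{I-i}(x-i)-Q(x-i),\qquad\mathcal E_i=\int_IE\Big(u\wedge\frac{e_i^2}u\Big),\qquad V_i=\frac{\sup_{I-i}Q}{\inf_{I-i}f_*}.$$

**LEMMA 2.3.** *With $\gamma=\inf_If_*$, $b=\sup_{I-1}Q$ and $\bar u=\sup_Iu$,*

$$\mathcal E_i\le C(\ell V_i)^{1/2}\qquad(i=0,1), \tag{15}$$

$$\mathcal E_0\le C\{(\ell b/\gamma)^{1/2}+(\ell\bar u/\gamma^2)^{1/3}\}. \tag{16}$$

PROOF. For dyadic $\tau$, consider the set $\{x\in I:\tau/2<u(x)\le\tau\}$ and its convex hull $I_\tau$. For $x<x'$ in this set,

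$$Q(x')-Q(x)\le u(x')\le\tau,\qquad Q(x'-1)-Q(x-1)\le u(x)\le\tau.$$

Hence $Q$ varies by at most $\tau$ on $I_\tau$ and on $I_\tau-1$. Also $\sup_{I_\tau}Q\le b+\tau$.

On the same set, $u\wedge(e_i^2/u)\le2(\tau\wedge|e_i|)^2/\tau$. By Lemma 2.2, its contribution to $\mathcal E_i$ is at most

$$C\{\ell\tau\wedge\ell^{1/3}\tau^{-1/3}V^{2/3}\},$$

where we may take $V=V_i$. Summing the two geometric series on either side of $\tau=(V_i/\ell)^{1/2}$ gives (15).

For $i=0$ we may instead take $V=(b+2\tau)/\gamma$. Then the contribution is at most

$$C\{\ell\tau\wedge\ell^{1/3}\tau^{-1/3}(b/\gamma)^{2/3}\}+C(\ell\tau/\gamma^2)^{1/3}.$$

Only $\tau<2\bar u$ occur, and (16) follows. ∎

We now define the procedure. Write $\Lambda=\lambda(A)$. By (7) there is $c_1>0$, depending only on $f$, such that

$$f(A-s)\ge cf(A)e^{c_1\Lambda s}\qquad(0\le s\le1). \tag{17}$$

Put $\eta_1=1\wedge\eta$ and $h_0=2(c_1\Lambda)^{-1}(\log\eta)^+$, so that $\eta=\eta_1e^{c_1\Lambda h_0/2}$. If $h_0\ge1/2$, then $\rho_n(A)\ge c$, and we take $t_j=X_j$, for which $|D|\le1$.

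Until Theorem 2.1 we assume $h_0<1/2$. Then (3) and (6) give

$$h_0+\eta_1/\Lambda\le C\rho_n(A),\qquad\frac{n\eta_1}\Lambda\ge\frac{\sqrt n\,e^{-c_1\Lambda/4}}{f(A-1)}\ge c\sqrt n\,e^A. \tag{18}$$

Let $\Gamma=\{y:s(y)\ge h_0\}$. Let $A'$ be the point of $[A+1,A+2)$ with $s(A')=0$. Define the nonincreasing function

$$\kappa_0(x)=\frac6{c_0\lambda(x)}\log\Big(\frac{e\lambda_n}{\lambda(x)}\Big)[x\le x_n]\qquad(x\ge0).$$

From each unit interval $[k,k+1)$, with $k+A=0,1,2,\dots$, we form half-open *cells* as follows.

- If $k<A'$, divide $[k+h_0,k+1)$ into $\lceil\Lambda\rceil$ equal cells. On them put $W(x)=(x-1,x]\cap\Gamma$ and $\kappa(x)=1$.
- If $k\ge A'$, divide $[k,k+1)$ into $\lceil\lambda(k)\rceil$ equal cells. On them put $W(x)=(x-1,x]$ and $\kappa(x)=1\wedge\kappa_0(x)$.

For $x$ interior to a cell $I$, let

$$\hat u=\hat Q_I(x)-\hat Q_{I-1}(x-1),\qquad\hat N=M(W(x))-|W(x)|\,\hat Q_{I-1}(x-1).$$

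Let $\hat g_S(x)$ be the point of $[0,\kappa(x)]$ nearest to $\hat N/\hat u$ if $\hat u>0$, and let it be 0 if $\hat u\le0$. For all other $x$, put $\hat g_S(x)=[x<0]$. The procedure $\mathbf t$ is given by (10).

For its analysis, define on the cells

$$N(x)=\int_{W(x)}\{Q(y)-Q(x-1)\}\,dy,\qquad v=\kappa\wedge(N/u),\qquad Y(x)=M(W(x))-EM(W(x)).$$

We need a ratio inequality of the same kind as Singh's ([5], Lemma 1.1):

$$u|\hat g_S-v|\le|\hat N-N|+\kappa|\hat u-u|.$$

If $\hat u\le0$, this holds because $|\hat g_S-v|\le\kappa$. Suppose $\hat u>0$. If $\hat g_S>v$, then $N=vu$ and $\hat N\ge\hat g_S\hat u$. If $\hat g_S<v$, then $N\ge vu$ and $\hat N\le\hat g_S\hat u$. In either case subtraction gives the inequality.

Since $\hat N-N=Y-|W|e_1$, $\hat u-u=e_0-e_1$ and $\kappa\le1$, it follows that

$$u(\hat g_S-v)^2\le C\Big\{\Big(u\wedge\frac{Y^2}u\Big)+\Big(u\wedge\frac{e_1^2}u\Big)+\kappa^2\Big(u\wedge\frac{e_0^2}u\Big)\Big\}. \tag{19}$$

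**LEMMA 2.4.** $\displaystyle\int_{-A}^{A'}F\le Cn\rho_n(A)$.

PROOF. For $-A\le y\le A-1$ we have

$$Q(y)\le nq(A-1)\le Cn\Lambda/f(A-1),\qquad1/f_*(y)\le1/f(A-s(y)).$$

By (7) and (8), both bounds hold on $[A-1,A+2]$ with an extra factor $e^{C\Lambda}$. In view of (17), for $y,y'\in[-A,A')$ with $|y-y'|\le1$,

$$\frac{Q(y')}{f_*(y)}\le Ce^{C\lambda(y)}\,\frac{n^2\eta_1^2}\Lambda\,e^{-c_1\Lambda(s(y)-h_0)}. \tag{20}$$

Recall also that $Q=0$ to the left of $-A$.

Number the cells of $[k+h_0,k+1)$ from the left by $r=0,1,\dots$. Their common length lies between $1/(4\Lambda)$ and $1/\Lambda$. For the $r$th cell $I$, therefore, $s-h_0\ge r/(4\Lambda)$ on both $I$ and $I-1$. By (15), (20) and (6),

$$(\sup_If)(\mathcal E_0+\mathcal E_1)\le Ce^{-|k|}e^{-cr}\,n\eta_1/\Lambda.$$

Similarly, by (12), (20) and (6),

$$f(x)E(u\wedge Y^2/u)\le f(x)(EY^2)^{1/2}\le Ce^{-|x|}\,n\eta_1/\Lambda.$$

Thus (19) shows that the integral of $\bar pE(\hat g_S-v)^2$ over the cells in $[-A,A')$ is at most $Cn\eta_1/\Lambda$. On these cells $0\le g-v\le h_0$ by (9), so the integral of $\bar p(g-v)^2$ is at most $nh_0^2$.

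On $[-A,A')\setminus\Gamma$, Jensen's inequality gives

$$\bar p(\hat g_S-g)^2\le\sum_j\{[x<0]-(x-\theta_j)\}^2p_j(x).$$

Each term is at most $C$. This follows from (8) if $\theta_j\ge0$, from reflection if $\theta_j\le-1$, and from the boundedness of $p_j$ otherwise. The support of $p_j$ meets the complement of $\Gamma$ in measure $h_0$. Hence this region contributes at most $Cnh_0$.

Finally, the second term of $F$ is at most $\max_jp_j\le C\Lambda$ on $[-A,A')$. Its integral is at most $CA\Lambda\le Ce^A$. By (18), each of these contributions is at most $Cn\rho_n(A)$. ∎

**LEMMA 2.5.** $\displaystyle\int_{A'}^\infty F\le C(\sqrt n+n\lambda_n^{-2})$.

PROOF. Put

$$K=n^{1/3}\Big(\int_0^{x_n}\lambda\kappa_0^3\Big)^{2/3}.$$

We first show that

$$\int_0^{x_n}\lambda^{-1}\le C\int_0^{x_n}\lambda\kappa_0^2\le CK\le C(\sqrt n+n\lambda_n^{-2}). \tag{21}$$

The first inequality is immediate. The second is Hölder's inequality, since $\int_0^{x_n}\lambda=x_n+n\le Cn$. For the third, note that $\lambda\kappa_0^3\le C_\beta\lambda_n^\beta\lambda^{-2-\beta}$ for every $\beta>0$. If $\alpha<1/2$, choose $\beta$ with $(2+\beta)\alpha<1$. Karamata's theorem and (6) then give

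$$K\le Cn^{1/3}(x_n\lambda_n^{-2})^{2/3}\le Cn\lambda_n^{-2}.$$

If $\alpha\ge1/2$, take $\beta=1/4$. Then $\lambda^{-2-\beta}$ is integrable, and $K\le Cn^{1/3}\lambda_n^{1/6}\le C\sqrt n$.

Next we bound the cost of truncating at $\kappa$. Only positive $\theta_j$ contribute to $\bar p$ on $[A',\infty)$. Put

$$T(x)=\sum_j(x-\theta_j)^2[x-\theta_j>\kappa(x)]p_j(x).$$

In a nonzero term, $z=x-\theta_j$ is less than 1, so $z>\kappa_0(x)$. This implies $e^{-c_0\lambda z/3}\le(\lambda/\lambda_n)^2$, whether $x\le x_n$ or $x>x_n$. By (8), the term is at most

$$C\lambda^{-1}e^{-2c_0\lambda z/3}\le C\lambda_n^{-2}\lambda e^{-c_0\lambda z/3}.$$

Hence $\int_{A'}^\infty T\le Cn\lambda_n^{-2}$.

On $[A',\infty)$ we have $v=g\wedge\kappa$, so $\bar p(g-v)^2\le T$ by Jensen's inequality. Since a variance is at most the second moment, we also have

$$\bar p^{-1}\sum_jd_j^2p_j^2\le\frac{\max_jp_j}{\bar p}\sum_j(x-\theta_j)^2p_j\le C\lambda\kappa^2+T.$$

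By (21), the integrals of both quantities have the required order.

It remains to integrate $\bar pE(\hat g_S-v)^2$, which vanishes for $x>x_n$. We use (19). On $[A'-1,\infty)$ we have $f_*=f$ and $Q\le nq$. By (7) and (8),

$$f(x)Q(x-1)\le Cn\lambda(x)e^{-c\lambda(x)}\qquad(x\ge A'). \tag{22}$$

By (12) and (7), $EY(x)^2\le CQ(x)/(\lambda(x)f(x))$. Writing $Q(x)=u(x)+Q(x-1)$, we get

$$fE(u\wedge Y^2/u)\le C\lambda^{-1}+C\{fQ(x-1)/\lambda\}^{1/2}\le C\lambda^{-1}+C\sqrt n\,e^{-c\lambda}.$$

Its integral over $A'\le x\le x_n$ is at most $C(K+\sqrt n)$.

On a cell $I\subset[A',\infty)$, in the notation of Lemma 2.3, we have $\ell\asymp1/\lambda$, $f\asymp\gamma$ and $V_1\le b/\gamma$. Let $\kappa_I=\sup_I\kappa$. By (15) and (16), the last two terms of (19) contribute at most

$$C(\ell\gamma b)^{1/2}+C\kappa_I^2(\ell\gamma\bar u)^{1/3}. \tag{23}$$

By (22) and (6), the first terms in (23) sum over the cells to at most $C\sqrt n\int\lambda e^{-c\lambda}\le C\sqrt n$.

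For the second terms, (8) and a geometric series give $\sum_I|I|\sup_Ip_j\le C$ for each $j$. Since $\gamma\bar u\le\sup_I\bar p$, it follows that $\sum_I\ell\gamma\bar u\le Cn$. Since $\kappa_0$ is nonincreasing, $\kappa_I^3\le C\int_{I-1}\lambda\kappa_0^3$, and the intervals $I-1$ are disjoint. Hölder's inequality now bounds the sum of the second terms by $CK$. An application of (21) completes the proof. ∎

**THEOREM 2.1.** *Assume (H). For every $n\ge1$ and $A\ge2$, the procedure $\mathbf t$ above, which uses knowledge of $f$ and $A$, satisfies*

$$\sup_{\boldsymbol\theta\in[-A,\infty)^n}|D(\boldsymbol\theta,\mathbf t)|\le C\{\rho_n(A)+\lambda_n^{-2}\}.$$

*Consequently $\mathcal D_n([-A,\infty))\asymp\rho_n(A)+\lambda_n^{-2}$, with constants depending only on $f$.*

PROOF. The case $h_0\ge1/2$ was settled above. Otherwise combine Lemmas 2.1, 2.4 and 2.5, noting that $\sqrt n\le Cn\rho_n(A)$ by (18). The matching lower bound is Theorem 1.1. ∎

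**COROLLARY 2.1.** *Let $f(x)=\exp(-|x|^p/p)$ with $p>1$.*

(a) *For fixed $A\ge2$, $\mathcal D_n([-A,\infty))$ has exact order $n^{-\min(1/2,\,2-2/p)}$.*

(b) *If $p\ge4/3$, then $\mathcal D_n([-A,B])\asymp\rho_n(A)$, uniformly in $n$, finite $A\ge2$ and $B\in[A,\infty]$. For $p=2$ this is (5).*

PROOF. Here $\lambda_n\asymp n^{1-1/p}$, and $\rho_n(A)$ has order $n^{-1/2}$ for fixed $A$. This gives (a).

For (b), we have $\rho_n(A)\ge cn^{-1/2}$ in both cases of the preceding proof. Thus $\lambda_n^{-2}\le C\rho_n(A)$ when $p\ge4/3$. Since $\mathcal D_n(\Omega)$ increases with $\Omega$, Theorems 1.1 and 2.1 give the result. For $p=2$, use $f(A)f(A-1)=\exp\{-(A-\frac12)^2-\frac14\}$. ∎

For $1<p<4/3$ and finite $B$, the two bounds need not agree, and we do not determine the exact order in that case. They nevertheless decide when the regret converges, for every parent satisfying (H).

**COROLLARY 2.2.** *Assume (H), and for large $n$ define $a_n>1$ by $nf(a_n)f(a_n-1)=1$. Let $A_n\ge2$ be finite and $A_n\le B_n\le\infty$. Then*

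$$\mathcal D_n([-A_n,B_n])\to0\quad\text{if and only if}\quad\limsup_{n\to\infty}(A_n-a_n)\le0.$$

*For the standard normal parent, $a_n=\sqrt{\log n}+\frac12+o(1)$.*

PROOF. Fix $0<z<1$ and take $A=a_n+z$ in (3). Since $a_n\to\infty$, regular variation and monotonicity give

$$\log\eta=\log\lambda(A)+\frac12\int_0^z\{\varphi'(a_n+y)+\varphi'(a_n-1+y)\}\,dy=(z+o(1))\lambda(A).$$

Thus $\rho_n(a_n+z)\to z$.

If $\limsup(A_n-a_n)\le0$, then eventually $[-A_n,B_n]\subset[-a_n-z,\infty)$. Theorem 2.1 gives $\limsup\mathcal D_n\le Cz$, and $z$ is arbitrary. Otherwise, for some $z$, the interval $[-A_n,B_n]$ contains $[-a_n-z,a_n+z]$ infinitely often. Theorem 1.1 then gives $\limsup\mathcal D_n\ge cz$.

For the normal parent, $(a_n-\frac12)^2=\log n-\frac14$. ∎

## 3. A counterexample on the whole line for every positive integrable parent

We now drop (H). The counterexample of [5] has $\theta_j$ near $2j$, so all the mass of $G_n$ escapes to infinity. For an integrable parent, the lattice measures of Lemma 1.2 remain finite when continued in both directions. This gives a counterexample in which $G_n$ converges. The proof uses the familiar fact that rounding to a uniformly shifted grid produces a uniform error independent of the quantity rounded (cf. Schuchman [9]).

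**THEOREM 3.1.** *Let $f$ be any positive integrable function and let $\Omega=R$.*

(a) *For every $n$ and $\mathbf t$, $\sup_{\boldsymbol\theta\in R^n}D(\boldsymbol\theta,\mathbf t)\ge1/12$.*

(b) *For every sequence of procedures there is a sequence $(\theta_1,\theta_2,\dots)$ such that $G_n$ converges weakly to a probability distribution and $\limsup_nD(\boldsymbol\theta,\mathbf t)\ge1/12$. For the standard normal parent, it can be chosen with $|\theta_j|\le\sqrt{2\log j}+2$ for all large $j$.*

(c) *There is no sequence of estimates $\hat G_n$ whose Lévy distance from $G_n$ tends to zero in probability for every parameter sequence.*

PROOF. Normalize $f$ to have integral 1. Let $X_1,X_2,\dots$ be i.i.d. with density $f$, and let $U$ be uniform on $[0,1)$ and independent of them. Put

$$\theta_j=U+\lfloor X_j-U\rfloor.$$

Given $U$ and all the $\theta_j$, the $X_j$ are independent with laws $P_{\theta_j}$. Thus we have defined a prior on parameter sequences for our model.

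The supports of any two of the densities $p_{\theta_j}$ are equal or disjoint, so $R(G_n)=0$. On the other hand, given all the observations, $X_j-\theta_j$ is uniform on $[0,1)$. Hence $E(t_j-\theta_j)^2\ge1/12$. This gives $ED\ge1/12$ and proves (a).

For (b), replace $t_j$ by the nearest point of $[X_j-1,X_j]$. This does not increase $D$, and it makes $0\le D\le1$ almost surely. Fatou's lemma gives $E\limsup_nD\ge1/12$, so $\limsup_nD\ge1/12$ with positive probability.

Given $U=a$, the $\theta_j$ are i.i.d. with law

$$H^a=\sum_{r=-\infty}^\infty q(a+r)^{-1}\varepsilon_{a+r}.$$

Thus $G_n\to H^U$ weakly, almost surely. For the normal parent, $\sum_jP(|X_j|>\sqrt{2\log j}+1)<\infty$. The growth bound then holds almost surely, by the Borel–Cantelli lemma and $|\theta_j|\le|X_j|+1$. This proves (b).

Finally, an estimate as in (c) would converge in probability to $H^a$ when $U$ is fixed at $a$, for each $a$. The law of the observations does not depend on $a$, whereas $H^0\ne H^{1/2}$. This is a contradiction. ∎

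The Lévy consistency statement of [5] for $\Omega=R$ assumes that $q$ is bounded, which fails on $R$ for every integrable parent. Part (c) shows that this assumption cannot simply be dropped to admit such parents.
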